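# The Exact Lipschitz Margin for State and Unknown Input Set-Valued Observers Is Computable for Discrete-Time Systems with Independent Time-Varying Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time system with a fixed linear part, several independent time-varying Lipschitz nonlinearities, arbitrary unknown inputs, and bounded noise in every coordinate. Its margin $L^\star$ is the supremum of the Lipschitz constants for which every choice of the nonlinearities admits a bounded-error estimator of any form. We prove that, for algebraic system matrices, $1/(1+L^\star)$ can be computed to any accuracy. No genericity or controllability assumption is needed. Below the margin, the algorithm returns a fixed-order observer that encloses the state and the unknown input in hyperballs with convergent radii. Above it, the algorithm returns a finite certificate that some plant in the class defeats every estimator. The main step is a closing theorem for indistinguishable trajectories, which relaxes the Lipschitz bounds slightly and keeps every linear equation exact. Quadratic certificates and periodic counterexamples can each miss the margin by an infinite factor, and the analogous margin of polytopic linear parameter-varying (LPV) systems cannot be approximated at all. We give no running-time bound and no decision procedure at the margin itself.

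## 1 Introduction

### 1.1 Motivation

Most nonlinear observer designs see a plant only through a few matrices and Lipschitz constants. When the design inequalities are infeasible, the designer does not learn whether the method is too conservative or the sensors are insufficient. Under false data injection, the second case means that an attacker can hide a growing state error.

Khajenejad and Yong [1] meet this issue for hyperball-valued state and input observers. They give linear matrix inequalities (LMIs) for the quadratic stability of a three-step filter. They note that a stable observer may exist when these fail, and they look for conditions that rule one out. This leaves a basic question: can one determine the Lipschitz constants for which an observer of *any* kind exists?

### 1.2 Literature Review

For linear time-invariant systems, rank conditions settle the existence of unknown input observers [2]. For Lipschitz and quadratically constrained systems there are many sufficient conditions [1, 3, 4, 5]. Nonexistence certificates are available for LPV systems [6], but they exclude a class of Lyapunov functions rather than all estimators. Incremental input/output-to-state stability is necessary [7] and sufficient [8] for robust estimation. These characterizations give no terminating test.

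Without measurements, the margin is a real time-varying stability radius [10]. There the Berger–Wang theorem [9] shows that periodic products approach the worst growth rate. Measurements add equality constraints, so a finite error trajectory may have no continuation, and periodic counterexamples no longer suffice (Example 2).

Stability of nonlinear systems is often undecidable [11, 12]. Algorithms can be recovered for systems that are robust to perturbations of all their equations [13]. That approach does not bound $L^\star$ from above, because an almost invisible error need not be close to an invisible one. To our knowledge, no convergent upper bounds on the general margin were known.

### 1.3 Contribution

The main result, Theorem 2, is a closing theorem. If an invisible error can persist at Lipschitz constant $L$, then at every larger constant this has a finite semialgebraic certificate. Theorem 3 deduces that the margin is computable for algebraic data. The nonlinearities may enter both the dynamics and the measurements, but they must be independent of one another. Proposition 1 shows that computability fails for LPV systems, where one parameter acts in several places.

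Theorem 1, which connects observers to error trajectories, is a set-valued form of known moving horizon arguments [8]. Our certificates are recurrent sets in the sense of program verification [14]. Orbit closures of rotations are used as in the study of linear recurrences [15], and passing to a minimal noncontracting set is a device from smooth dynamics [16]. Proposition 1 uses a standard type of reduction [11, 19]. The new idea is that finitely supported modifications of a suitable recurrent error trajectory activate the nonlinearities in a *periodic* pattern, however irregular the trajectory is.

## 2 Preliminary Material

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$. A semialgebraic set is a finite Boolean combination of polynomial inequalities with real coefficients. We use three published results.

* **Tarski [17].** First-order sentences over the reals with real algebraic coefficients are decidable. True existential sentences have computable algebraic witnesses.
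* **Compact groups [18].** A closed subgroup of a real orthogonal group is a real algebraic set. Its orbits are therefore semialgebraic.
* **Kari [19], based on Hooper [20].** Given disjoint closed unit squares $S_j\subset\mathbb R^2$ with integer corners and rational affine maps $g_j$, it is undecidable whether some infinite sequence satisfies $s_k\in S_{j_k}$ and $s_{k+1}=g_{j_k}(s_k)$ for all $k$.

### 2.2 Structural Properties

A *skeleton* is a tuple of real matrices $(A,G,C,H,(B_i,D_i,E_i)_{i=1}^m)$ of compatible sizes, with $A\in\mathbb R^{n\times n}$. As in [1], we remove redundant inputs so that $[G^\top\ H^\top]^\top$ has full column rank.

**Definition 1 (Steps and Paths).** A *step* is a vector $\xi=(e,\tilde d,p_1,\dots,p_m)$ with
$$Ce+\sum_iD_ip_i+H\tilde d=0. \tag{1}$$
It starts at $e$ and ends at
$$e^+=Ae+\sum_iB_ip_i+G\tilde d. \tag{2}$$
It is *$L$-admissible* if $\|p_i\|\le L\|E_ie\|$ for all $i$. A *path* is a sequence of steps, each ending where the next starts. Its *state* $e_k$ is the start of $\xi_k$.

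Admissible paths describe differences of noise-free trajectories with equal outputs. We use two finite conditions.

* $(\mathrm R_L)$: every $L$-admissible path $(\xi_0,\xi_1)$ with $e_0=0$ has $\xi_0=0$.
* $(\mathrm C_{L,T})$: every $L$-admissible path $(\xi_0,\dots,\xi_T)$ has $\|e_T\|\le\|e_0\|/8$.

When all $D_i=0$, condition $(\mathrm R_L)$ is the rank condition on $C_2G_2$ in [1].

**Definition 2 (Trap).** An *$L$-trap* consists of an integer $N$ and a nonempty semialgebraic set $\mathcal K\subset\mathbb R^n$ at positive distance from $0$. From each point of $\mathcal K$, some $L$-admissible path with between $1$ and $N$ steps must end in $\mathcal K$.

Concatenating such paths gives an infinite admissible path whose states do not tend to zero.

## 3 Problem Statement

***System Assumptions.*** For a given skeleton, consider
$$\begin{aligned}
x_{k+1}&=Ax_k+\sum_iB_if_{i,k}(E_ix_k)+u_k+Gd_k+w_k,\\
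y_k&=Cx_k+\sum_iD_if_{i,k}(E_ix_k)+Hd_k+v_k.
\end{aligned} \tag{3}$$
The input $u_k$ is known. The noises and the initial state are arbitrary subject to $\|w_k\|,\|v_k\|\le\eta$ and $\|x_0-\hat x_0\|\le\delta_0^x$, where $\eta,\delta_0^x>0$.

***Vector Field Assumptions.*** A *plant of level $L$* is system (3) with any choice of globally $L$-Lipschitz maps $f_{i,k}$. The observer knows these maps. Unequal Lipschitz constants are absorbed into the $E_i$.

Class I of [1] is the case $m=1$, $A=0$, $B_1=E_1=I$, $D_1=0$. An incremental quadratic constraint with $M_{11}\prec0$ and $\gamma=0$, in the notation of [1], also takes the form (3) after completing the square.

***Unknown Input Assumptions.*** The sequence $d_k$ is arbitrary and may be unbounded.

An *estimator* for a plant is any sequence of maps $(y_0,\dots,y_k)\mapsto\hat x_k$. It is *bounded* if $\|x_k-\hat x_k\|$ has a finite bound valid for all $k$ and all trajectories. Call $L$ *feasible* if every plant of level $L$ has a bounded estimator. Smaller levels are then feasible too. The *margin* is
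$$L^\star=\sup\{L\ge0: L\text{ is feasible}\}\in[0,\infty],\qquad \sup\emptyset=0 .$$

**Problem 1.** Given a skeleton:

1. For every feasible $L$, design fixed-order set-valued observers for the state and the unknown input.
2. Compute $L^\star$, with certificates on both sides.

## 4 Fixed-Order Set-Valued Observer Framework

The observer has two parameters, a horizon $T$ and a constant $c$. It returns hyperballs $\hat X_k$ and $\hat D_{k-1}$ with radii $\delta_k^x$ and $\delta^d_{k-1}$, starting from the given ball $\hat X_0$. At time $k\ge1$, let $k'=\max(0,k-T)$.

*Centers.* Choose any trajectory of (3) on $[k',k]$ that starts in $\hat X_{k'}$, respects the noise bounds and reproduces the measurements. Its last state is the center of $\hat X_k$. Its unknown input at time $k-1$ is the center of $\hat D_{k-1}$.

*Radii.* Set
$$\delta_k^x=\begin{cases}c(\delta_0^x+\eta),&1\le k<T,\\ \tfrac12\delta^x_{k-T}+c\eta,&k\ge T,\end{cases}
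\qquad \delta^d_{k-1}=c(\delta^x_{k'}+\eta). \tag{4}$$

The radii converge exponentially to $2c\eta$ and $c(2c+1)\eta$. The memory does not grow with time. Finding the centers is in general a nonconvex feasibility problem.

## 5 Observer Design and Analysis

All proofs are in the Appendix.

### 5.1 Stable Observer Design

**Theorem 1 (Existence of Observers).** *For every skeleton and $L\ge0$, the following are equivalent.*

* *(a) $L$ is feasible.*
* *(b) $(\mathrm R_L)$ holds, and the states of every infinite $L$-admissible path tend to zero.*
* *(c) $(\mathrm R_L)$ and $(\mathrm C_{L,T})$ hold for some $T\ge1$.*
* *(d) There are $T,c$ such that, for every plant of level $L$, the observer of Section 4 is well defined and gives $x_k\in\hat X_k$ and $d_{k-1}\in\hat D_{k-1}$.*

Thus feasibility always has a finite certificate. Infeasibility, so far, may be witnessed only by an infinite path with no finite description.

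### 5.2 Certificates of Nonexistence

**Theorem 2 (Closing Theorem).** *Suppose that $(\mathrm R_L)$ holds and that the states of some infinite $L$-admissible path do not tend to zero. Then the same skeleton has an $L'$-trap for every $L'>L$.*

Raising $L$ gives no freedom in $p_i$ when $E_ie=0$, and arbitrarily little when $E_ie$ is small. These events may occur at irregular times. The proof superposes pieces of a recurrent path on one another until the available freedom is periodic. Linear systems theory then splits the state into a part that can be steered and a part that cannot. Recurrence forces the second part to vanish or to follow a scaled rotation, and each case yields a trap.

### 5.3 Computation of the Margin

**Theorem 3 (Computability).** *For skeletons with real algebraic entries, the following algorithms exist.*

1. *Given a rational $L\ge0$, the first never answers incorrectly and halts whenever $L\ne L^\star$. If it reports feasibility, it returns valid observer parameters $T,c$. If it reports infeasibility, it returns a violation of $(\mathrm R_L)$ or an $L$-trap.*
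2. *Given a rational $\varepsilon>0$, the second returns $1/(1+L^\star)$ within $\varepsilon$, where $1/\infty=0$. In particular, a finite margin can be computed to any accuracy.*

Now consider Class III of [1] without unknown inputs:
$$x_{k+1}=A_kx_k+w_k,\qquad y_k=Cx_k+v_k .$$
At level $L$, the known matrices $A_k$ range over $\operatorname{conv}\{A^1,\dots,A^N\}$ dilated by the factor $L$ about the average of the $A^j$. Define the margin as before.

**Proposition 1 (LPV Systems).** *No algorithm, given rational LPV data whose margin is either at most $1$ or infinite, decides which is the case.*

## 6 Examples and Comparison with Existing Tests

Let $Q=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}$, a rotation by an irrational multiple of $\pi$. Noise terms are omitted below.

**Example 1 (Quadratic certificates).** Take $x^+=Qx$ and $y=x_1-f_k(x_2)$. An admissible path rotates while staying in the cone $|e_1|\le L|e_2|$, so every infinite one is zero. Hence $L^\star=\infty$.

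For an observer with constant gain $K$, the error obeys $e^+=Qe-K(e_1-p)$. The usual S-procedure test asks for a quadratic $V$, a multiplier $\kappa\ge0$ and $\varepsilon>0$ with
$$V(e^+)-V(e)+\kappa(L^2e_2^2-p^2)\le-\varepsilon\|e\|^2\quad\text{for all }e,p .$$
Put $p=e_1$ and average along a unit orbit of $Q$. This gives $\kappa(L^2-1)/2\le-\varepsilon$, so the test fails for every $L\ge1$.

**Example 2 (Periodic counterexamples).** Take $z\in\mathbb R^2$, $s\in\mathbb R$ and
$$z^+=Qz,\qquad s^+=s,\qquad y=\big(s-f_{1,k}(z),\ z-f_{2,k}(s)\big).$$
Admissibility means $|s|\le L\|z\|$ and $\|z\|\le L|s|$. Hence $L^\star=1$, and $\{\|z\|=s=1\}$ is a $1$-trap.

Now let the $f_{i,k}$ be linear and $\tau$-periodic. Zero output gives $s=f_{1,0}(Q^{j\tau}z_0)$ for all $j$. Averaging yields $s=0$, and then $z_0=0$. Every periodic linear plant is therefore observable, whatever its gains.

## 7 Conclusion and Future Work

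For independent time-varying Lipschitz nonlinearities, observer existence has a finite certificate below the margin, and nonexistence has one above it. With algebraic data, this makes the margin computable.

The termination proof uses compactness and gives no complexity estimate. We do not decide feasibility at $L=L^\star$, or whether $L^\star=\infty$. Bounds on the size of traps and a continuous-time version remain to be found.

## Appendix

### A.1 A Bound on Steps

An *$\varepsilon$-path* is defined like an $L$-admissible path, except that (1) and (2) may have errors of norm at most $\varepsilon$. In the last step of a finite $\varepsilon$-path we may replace $\tilde d$ by its component orthogonal to $\ker H$. That step is then bounded by a constant times $\|e\|+\varepsilon$. We do this whenever we take limits of finite paths.

**Lemma 1.** *Under $(\mathrm R_L)$ there is $\Lambda$ such that every $\varepsilon$-path $(\xi_0,\xi_1)$ satisfies $\|\xi_0\|\le\Lambda(\|e_0\|+\varepsilon)$.*

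*Proof.* Otherwise, by scaling, there are $\varepsilon$-paths with $\|\xi_0\|=1$ and $\|e_0\|+\varepsilon\to0$. Their states $e_1$ are bounded, hence so are their last steps. A subsequential limit violates $(\mathrm R_L)$. ∎

### A.2 Proof of Theorem 1

**(a)⇒(b).** Any admissible path is realized by linear maps of norm at most $L$. With $q_{i,k}=E_ie_k$, take
$$f_{i,k}(q)=p_{i,k}\,q_{i,k}^\top q/\|q_{i,k}\|^2,$$
and take $f_{i,k}=0$ if $q_{i,k}=0$ or the path has ended. For this plant, adding any multiple of the path to a trajectory leaves the outputs unchanged along the path.

If $(\mathrm R_L)$ fails, the violating path has $p_{i,0}=0$, $H\tilde d_0=0$ and $\tilde d_0\ne0$. Thus $e_1=G\tilde d_0\ne0$. Its multiples give arbitrarily distant states $x_1$ with the same $y_0,y_1$.

Next suppose that an infinite path has $e_k\not\to0$. If $e_k$ is unbounded, scale the path so that $\|e_0\|\le\delta_0^x$. If $e_k$ is bounded, use the steps $\mu(k+1)\xi_k$ instead. Their states are unbounded, and they satisfy (2) with process noise $\mu e_{k+1}$. For small $\mu>0$ the noise and the initial error are allowed. In both cases, adding the result to a noise-free trajectory from $\hat x_0$ gives two trajectories with equal outputs and unbounded difference.

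**(b)⇒(c).** We claim that, for some $T_0$, every admissible path $(\xi_0,\dots,\xi_{T_0})$ has $\|e_k\|\le\|e_0\|/2$ for some $1\le k\le T_0$. Otherwise, Lemma 1 and a diagonal limit give an infinite path with $\|e_0\|=1$ and $\|e_k\|\ge1/2$ for all $k$, contrary to (b).

Apply the claim repeatedly, and bound the remaining steps by Lemma 1. This gives $\|e_T\|\le c_0\,2^{-T/T_0}\|e_0\|$ with $c_0$ independent of $T$.

**(c)⇒(d).** By Lemma 1 there is $c_1$ such that every $\varepsilon$-path $(\xi_0,\dots,\xi_j)$ with $1\le j\le T$ satisfies
$$\|e_j\|,\ \|\xi_0\|,\dots,\|\xi_{j-1}\|\le c_1(\|e_0\|+\varepsilon). \tag{5}$$
There is also $c_2$ such that, when $j=T$,
$$\|e_T\|\le\|e_0\|/4+c_2\varepsilon. \tag{6}$$
If not, take counterexamples for $c_2\to\infty$ and normalize them by $\|e_0\|+\varepsilon=1$. Then (5) forces $\varepsilon\to0$, and a limit contradicts $(\mathrm C_{L,T})$.

Set $c=2\max(c_1,c_2)$ and assume inductively that $x_{k'}\in\hat X_{k'}$. The true trajectory is then a valid choice in Section 4, so a choice exists. The difference between the true and the chosen trajectory is a $2\eta$-path with $\|e_0\|\le2\delta^x_{k'}$. Now (5) and (6) give the enclosures with radii (4).

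**(d)⇒(a).** The radii (4) are bounded. ∎

### A.3 Proof of Theorem 2

The *support* of a step is $\{i:(p_i,E_ie)\ne0\}$. Supports of paths are compared time by time. Call a step *strict* if $\|p_i\|<L'\|E_ie\|$ for every $i$ in its support. Every $L$-admissible step is strict, every strict step is $L'$-admissible, and real multiples of strict steps are strict.

A path on $[a,b)$ has steps indexed by $a,\dots,b-1$. Such paths form a vector space. Let $\Gamma$ be a strict finite path, and let $\Delta$ be a path whose support lies in that of $\Gamma$.

* **(S1)** If $\Delta$ is small enough, then $\Gamma+\Delta$ is strict and has the same support as $\Gamma$.
* **(S2)** If $\Gamma'$ is strict, then for all small $t\ne0$ the path $\Gamma+t(\Gamma'+\Delta)$ is strict. Its support is the union of those of $\Gamma$ and $\Gamma'$.

Indeed, inside the support of $\Gamma$ the inequalities are open conditions. Outside it, the pair $(p_i,E_ie)$ is zero in (S1), and is $t$ times the pair of $\Gamma'$ in (S2).

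**Step 1: A compact dynamical system.** Let $\Xi$ be the set of two-sided sequences $z=(\xi_k)_{k\in\mathbb Z}$ of $L$-admissible steps such that:

* $\|\xi_k\|\le\Lambda$, and $\xi_k$ starts at a unit vector;
* $\xi_k$ ends at $r_k$ times the start of $\xi_{k+1}$, for some $r_k\ge0$.

In the product topology, $\Xi$ is compact and metrizable. The left shift $\sigma$ is a homeomorphism, and the $r_k$ are continuous and uniformly bounded.

Put $R_k(z)=r_0\cdots r_{k-1}$ for $k\ge0$. For $k<0$, put $R_k(z)=(r_k\cdots r_{-1})^{-1}$ when this is defined. Then $P(z)=(R_k(z)\xi_k)_k$ is an admissible path. Denote its states by $e_k(z)$.

Call $z$ *persistent* if $R_k(z)\ge1$ for all $k\ge0$. An *invariant set* is a nonempty closed set $F$ with $\sigma F=F$.

* **(D)** If an invariant set $F$ has no persistent point, then $R_T<1/2$ on a neighborhood of $F$ for some $T$.

To see this, note that the open sets $\{R_k<1\}$ cover $F$. By compactness there are $T_0$ and $\alpha<1$ such that each point of $F$ has $R_k\le\alpha$ for some $k\le T_0$. Iteration gives uniform exponential decay on $F$, and continuity gives (D).

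By Lemma 1, the path in the hypothesis has no zero state, and its normalized steps have norm at most $\Lambda$. The limits of its forward shifts form an invariant subset of $\Xi$. This subset has a persistent point, since otherwise (D) would force $e_k\to0$.

The persistent points form a closed set. By Zorn's lemma there is thus an invariant set $\Omega$ that is minimal, under inclusion, among those containing a persistent point. Let $z^*\in\Omega$ be persistent. By (D), its forward limit set has a persistent point, so that limit set equals $\Omega$. From now on, open sets are relative to $\Omega$ unless stated otherwise.

**Step 2: A reference path.** Let $O$ be the set of points of $\Omega$ near which $r_0>0$ and the support of $\xi_0$ is constant. It is open. It is also dense, because $r_0>0$ on the dense forward orbit of $z^*$ and boundaries of closed sets are nowhere dense.

Let $O_i$ be the set of $z\in\Omega$ for which there are $a\le0<b$ and a strict path $\Gamma$ on $[a,b)$ such that:

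* $\sigma^kz\in O$ for $a\le k<b$;
* $\Gamma$ runs from $e_a(z)$ to $e_b(z)$;
* the support of $\Gamma$ contains that of $P(z)$, and contains $i$ at time $0$.

Each $O_i$ is open. Indeed, for $z'$ near $z$, (S1) applies to the *transplanted* path $\Gamma+P(z')-P(z)$.

Choose a nonempty open set $U$ for which
$$V=\operatorname{span}\{e_0(z):z\in U\}$$
has the least possible dimension. Every nonempty open subset of $U$ then gives the same span.

The points with forward limit set $\Omega$ form a $G_\delta$ set, which is dense because it contains the orbit of $z^*$. By Baire's theorem there is $z^\circ\in U$ with forward limit set $\Omega$ whose entire orbit lies in $O$ and avoids the boundaries of all the $O_i$. Write $P^\circ=P(z^\circ)$. Fix $\tau\ge1$ with $\sigma^\tau z^\circ\in U$.

Let $\Omega_0$ be the forward limit set of $z^\circ$ under $\sigma^\tau$. Then $\Omega=\bigcup_{0\le j<\tau}\sigma^j\Omega_0$.

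Suppose that $F\subset\Omega_0$ is closed, $\sigma^\tau F=F$ and $\bigcup_j\sigma^jF=\Omega$. Then $z^\circ\in\sigma^jF$ for some $j$, so $\Omega_0\subset\sigma^jF\subset\sigma^j\Omega_0$. Iterating $\tau$ times shows that these inclusions are equalities. Hence $F=\Omega_0$ and $z^\circ\in\Omega_0$.

Taking $F=\Omega_0$ shows that $z^\circ$ is recurrent under $\sigma^\tau$. The minimality of $\Omega$ also gives:

* **(F)** If $F\subsetneq\Omega_0$ is nonempty and closed with $\sigma^\tau F=F$, then $\bigcup_j\sigma^jF$ has no persistent point.

Combining (D) and (F) yields:

* **(G)** If $z\in\Omega_0$ and $\inf_{j\ge0}R_{j\tau}(z)>0$, then the forward $\sigma^\tau$-orbit of $z$ accumulates at every point of $\Omega_0$.

Some forward shift $\bar z$ of $z^*$ lies in $\Omega_0$, and it satisfies the hypothesis of (G).

**Step 3: The attainable support is periodic.** A *variation* is a strict two-sided path that differs from $P^\circ$ at finitely many times. Let $J_k$ be the union of the supports at time $k$ of all variations.

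If $\Gamma$ and $\Gamma'$ are variations, then by (S2) so is $\Gamma+t(\Gamma'-\Gamma)$ for small $t\neq0$, and its support is the union of theirs. Hence, for any finite window, a single variation has support $J_k$ throughout the window and contains the support of $P^\circ$ everywhere. It follows that
$$J_k=\{i:\sigma^kz^\circ\in O_i\}.$$
By the choice of $z^\circ$, for each $k$ we have
$$J_{k+s}=J_k\quad\text{whenever }\sigma^sz^\circ\text{ is close enough to }z^\circ. \tag{7}$$

We claim that $J_{k+\tau}\subset J_k$ for all $k$. Suppose instead that $i\in J_{k+\tau}\setminus J_k$. Choose a variation whose support contains that of $P^\circ$ and contains $i$ at time $k+\tau$. Let it equal $P^\circ$ outside an interval $[a,b)\ni k+\tau$.

Transplant this variation to close returns $\sigma^sz^\circ$ and rescale. For arbitrarily large $s$, we obtain a variation that equals $P^\circ$ outside $[a+s,b+s)$ and has $i$ in its support at time $k+s+\tau$. By (7), $i\notin J_{k+s}$.

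Let $q=\dim V+1$. Choose visit times $n_0<\dots<n_q$ of $z^\circ$ to $U\cap\sigma^{-\tau}U$ so that each $[n_{l-1}+\tau,n_l+\tau)$ contains one of the intervals $[a+s,b+s)$. Shift the corresponding variation back by $\tau$ and restrict it. For each $l=1,\dots,q$, this gives a strict path $\Gamma^l$ on $[n_{l-1},n_l)$ such that

* both endpoints of $\Gamma^l$ lie in $V$;
* the support of $\Gamma^l$ is not contained in $J$.

Next consider the points $z$ near $\sigma^{n_{l-1}}z^\circ$. Their paths, placed on $[n_{l-1},n_l)$, have the same support as $P^\circ$ and end in $V$. Their initial states span $V$. Choosing a basis among these initial states gives a linear map $\Delta^l$ with the following property. For $e\in V$, the path $\Delta^l(e)$ starts at $e$, ends in $V$, and has support inside that of $P^\circ$.

For $\beta\in\mathbb R^q$, build a path $\Delta_\beta$ on $[n_0,n_q)$ that starts at $0$. If it has reached $e\in V$ at time $n_{l-1}$, continue it by
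$$\beta_l\Gamma^l+\Delta^l\big(e-\beta_l\,\mathrm{start}(\Gamma^l)\big).$$
The final state lies in $V$ and depends linearly on $\beta$. Since $q>\dim V$, it vanishes for some $\beta\ne0$.

Extend this $\Delta_\beta$ by zero. Applying (S2) on each interval shows that $P^\circ+t\Delta_\beta$ is a variation for small $t\ne0$. Its support contains that of each $\Gamma^l$ with $\beta_l\ne0$. This contradicts the definition of $J$ and proves the claim.

By recurrence under $\sigma^\tau$ and (7), $J_{k+j\tau}=J_k$ for some $j\ge1$. Together with the claim, this gives $J_{k+\tau}=J_k$ for all $k$.

**Step 4: Switching between nearby paths.** Let $\mathcal R$ be the linear space of pairs $(e,e')$ joined by a path on $[0,\tau)$ with support in $J$. No inequalities are imposed here. Let $W$ be the subspace of vectors that occur in two-sided $\mathcal R$-chains. Every vector of $W$ has a successor and a predecessor in $W$.

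Let $W_0$ be the subspace reachable from $0$ by chains in $W$. The $j$-link reachable subspaces increase with $j$ and stabilize by $j=n$. So all of $W_0$ is reached in exactly $n$ links.

Let $\pi:W\to W/W_0$ be the quotient map. The relation $\mathcal R$ induces a well-defined linear map $Z$ on $W/W_0$. It is onto, hence invertible. Moreover,
$$e,e'\in W,\quad \pi e'=Z^n\pi e\quad\Longrightarrow\quad\text{a path on }[0,n\tau)\text{ with support in }J\text{ joins }e\text{ to }e'. \tag{8}$$
To obtain this path, take any $n$-link chain in $W$ from $e$ and add a suitable chain from $0$. The path can be chosen to depend linearly on $(e,e')$.

For $z\in\Omega_0$ we have $e_0(z)\in W$, and $\psi(z)=\pi e_0(z)$ satisfies
$$Z^j\psi(z)=R_{j\tau}(z)\,\psi(\sigma^{j\tau}z),\qquad j\ge0. \tag{9}$$
Both statements hold on the $\sigma^\tau$-orbit of $z^\circ$ and extend by continuity.

Choose a variation $\Gamma$ that has support $J$ on $[0,n\tau)$ and contains the support of $P^\circ$ everywhere. Let it equal $P^\circ$ outside $[a,b)$, where $a\le0$ and $b\ge n\tau$. Let $h$ be its state at time $0$.

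Both $\Gamma$ and $\Gamma-P^\circ$ are two-sided paths with support in $J$, and the latter vanishes before time $a$. Hence $h\in W$ and $\pi h=\psi(z^\circ)$. Put
$$h(z)=h+e_0(z)-e_0(z^\circ),\qquad\text{so that}\quad\pi h(z)=\psi(z).$$

There are $\varepsilon\in(0,1)$ and an open neighborhood $U_1$ of $z^\circ$ in $\Omega_0$ such that the following hold for every $z\in U_1$.

* **(In)** A strict path on $[a,0)$ joins $e_a(z)$ to $h(z)$.
* **(Out)** If $e\in W$, $\|e-h\|<\varepsilon$, $|\mu-1|<\varepsilon$ and $\pi e=\mu\psi(z)$, then a strict path on $[0,b)$ joins $e$ to $\mu e_b(z)$.

For (In), use $\Gamma+P(z)-P^\circ$.

For (Out), first add to $\Gamma$ on $[0,n\tau)$ a path from $e-h$ to $\mu e_{n\tau}(z)-e_{n\tau}(z^\circ)$. By (8) and (9), a small such path exists with support in $J$. Then continue on $[n\tau,b)$ with $\Gamma+\mu P(z)-P^\circ$. All these paths are strict by (S1).

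Shrink $U_1$ so that $\|h(z)-h\|<\varepsilon$ on $U_1$.

**Step 5: The case $\psi(z^\circ)=0$.** By (9) and continuity, $\psi=0$ on $\Omega_0$. Put $\mu=1+\varepsilon/2$.

By (G), the $\sigma^\tau$-orbit of $\bar z$ visits $U_1$ at times $k_1<k_2<\cdots$, which we may take at least $b-a$ apart. The numbers $R_{k_l}(\bar z)$ are bounded away from zero. Hence some ratio $\alpha=R_{k_{l+1}}(\bar z)/R_{k_l}(\bar z)$ is at least $1/\mu$.

Let $z=\sigma^{k_l}\bar z$ and $z'=\sigma^{k_{l+1}}\bar z$. Follow $P(z)$, then use (In) and (Out), both scaled by $\alpha$:
$$e_b(z)\ \to\ \alpha e_a(z')\ \to\ \alpha h(z')\ \to\ \alpha\mu\,e_b(z).$$
Since $e_b(z)\ne0$ and $\alpha\mu\ge1$, the ray $\{t\,e_b(z):t\ge1\}$ is an $L'$-trap.

**Step 6: The case $\psi(z^\circ)\ne0$.**

*The quotient is a scaled rotation.* Let $Y=\operatorname{span}\{Z^j\psi(z^\circ):j\ge0\}$. It contains $\psi(\Omega_0)$. By recurrence and (9), there are $j_l\to\infty$ and $\alpha_l>0$ with $\alpha_l^{-1}Z^{j_l}\psi(z^\circ)\to\psi(z^\circ)$. These operators commute with $Z$, so $\alpha_l^{-1}Z^{j_l}\to I$ on $Y$.

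Therefore the eigenvalues of $Z|_Y$ have a common modulus $\lambda>0$, and there is no nontrivial Jordan block. So $Z|_Y=\lambda\Theta$, where $\Theta$ is orthogonal for some Euclidean norm $|\cdot|$ on $Y$. Normalize this norm so that $|\psi(z^\circ)|=1$. Then (9) gives
$$\lambda^j|\psi(z)|=R_{j\tau}(z)\,|\psi(\sigma^{j\tau}z)|. \tag{10}$$
Take $z=\bar z$ and let $j$ run through its visits close to $z^\circ$. The right side stays away from zero, so $\lambda\ge1$.

*The function $|\psi|$ is bounded away from zero on $\Omega_0$.* Otherwise the positive sequence $|\psi(\sigma^{j\tau}z^\circ)|$ has record minima tending to zero. Let $z$ be a limit of the corresponding orbit points. Then $\psi(z)=0$. By (10), the record property and $\lambda\ge1$,
$$R_{j\tau}(\sigma^{-j\tau}z)\ge1\quad\text{for all }j\ge0. \tag{11}$$
By (10) again, $\psi$ vanishes on the backward $\sigma^\tau$-orbit of $z$, hence on its limit set $F$. Thus $F\ne\Omega_0$. Now (F) and (D) force the products in (11) to tend to zero, a contradiction.

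By (10), every point of $\Omega_0$ now satisfies the hypothesis of (G). By compactness, all forward $\sigma^\tau$-orbits visit any given nonempty open subset of $\Omega_0$ with uniformly bounded gaps.

*The trap.* The map $\varphi=\psi/|\psi|$ is continuous and satisfies $\varphi\circ\sigma^\tau=\Theta\varphi$. Its image $\mathbb T$ is an orbit of the compact group $\overline{\{\Theta^j:j\in\mathbb Z\}}$, so $\mathbb T$ is semialgebraic.

Shrink $U_1$ so that, for $z\in U_1$, the number $\mu(z)=1/|\psi(z)|$ satisfies
$$|\mu(z)-1|<\varepsilon,\qquad\|\mu(z)h(z)-h\|<\varepsilon .$$

Take a closed neighborhood $U_2\subset U_1$ of $z^\circ$ in $\Omega_0$. Finitely many sets $\sigma^{-j\tau}U_2$ cover $\Omega_0$. So finitely many rotations of the closed set $\varphi(U_2)$ cover $\mathbb T$, and $\varphi(U_2)$ contains a nonempty relatively open ball $K$ of $\mathbb T$. The set $U_3=U_1\cap\varphi^{-1}(K)$ is nonempty and open in $\Omega_0$. Define
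$$\mathcal K_1=\{e\in W:\|e-h\|<\varepsilon,\ \pi e\in K\},\qquad \mathcal K=\{te:t\ge1,\ e\in\mathcal K_1\}.$$
The set $\mathcal K$ is semialgebraic. It is at positive distance from zero, because $|\pi e|\ge1$ on it. It is nonempty, because
$$\mu(z')h(z')\in\mathcal K_1\quad\text{for every }z'\in U_3 .$$

Let $e\in\mathcal K_1$. Choose $z\in U_2$ with $\pi e=\varphi(z)=\mu(z)\psi(z)$. Choose $j$ with $j\tau\ge b-a$ and $z'=\sigma^{j\tau}z\in U_3$. This can be done with $j$ bounded independently of $e$. Use (Out), follow $\mu(z)P(z)$, and then use (In):
$$e\ \to\ \mu(z)e_b(z)\ \to\ \mu(z)R_{j\tau}(z)\,e_a(z')\ \to\ \mu(z)R_{j\tau}(z)\,h(z').$$
By (10), the endpoint equals $\lambda^j\mu(z')h(z')$, which lies in $\mathcal K$. The path has $j\tau$ steps. Scaling handles the other points of $\mathcal K$, so $\mathcal K$ is an $L'$-trap. ∎

### A.4 Proof of Theorem 3

Given $L$, first decide $(\mathrm R_L)$ by Tarski's theorem. If it fails, report infeasibility. Otherwise, for $j=1,2,\dots$, decide two sentences:

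* $(\mathrm C_{L,j})$ holds.
* There is an $L$-trap with $N\le j$ whose set is defined by sign conditions on at most $j$ polynomials of degree at most $j$.

The second is a first-order sentence, because the coefficients can be quantified and there are finitely many Boolean formats. Stop when either sentence is true. Theorem 1 shows that the corresponding answer is correct. In the feasible case, the same decision procedure finds integers $c_1,c_2$ satisfying (5) and (6), and hence $c$.

If $L<L^\star$, the search stops by Theorem 1. If $L>L^\star$ and $(\mathrm R_L)$ holds, pick $L_0\in(L^\star,L)$. Then $(\mathrm R_{L_0})$ holds and $L_0$ is infeasible. Theorem 1 supplies an infinite $L_0$-admissible path with $e_k\not\to0$, and Theorem 2 supplies an $L$-trap. So the search stops in this case too. This proves part 1.

For part 2, interleave these searches over all rational $L\ge0$, starting from the bounds $0\le L^\star\le\infty$. Feasible answers give lower bounds, and infeasible answers give upper bounds. By part 1, both converge to $L^\star$ in $[0,\infty]$. Stop when their images under $L\mapsto1/(1+L)$ are within $\varepsilon$. ∎

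### A.5 Proof of Proposition 1

Take an instance $(S_j,g_j)$ of Kari's problem, and let $c_j$ be the lower left corner of $S_j$. One transition $s\mapsto s'$ is described by the following equations of degree at most two:
$$b_j^2=b_j,\quad\sum_jb_j=1,\quad\alpha_i^2+\beta_i^2=1\ \ (i=1,2),$$
$$s=\sum_jb_jc_j+(\alpha_1^2,\alpha_2^2),\qquad s'=\sum_jb_jg_j(s).$$
Collect the variables in a vector $\theta$, together with an extra coordinate $\ell(\theta)=1$. Homogenize the equations as $\theta^\top F_r\theta=0$. Their solution set with $\ell(\theta)=1$ is compact and has a computable bound.

Write $M'\theta_{k+1}=M\theta_k$ for the linear conditions $s_{k+1}=s_k'$ and $\ell(\theta_{k+1})=\ell(\theta_k)$. Call a sequence of solutions linked in this way a *run*. The existence of an infinite run is undecidable.

Consider the LPV system with state $(z,\rho)$, output $\rho$, and
$$z^+=\ell(z)\theta',\qquad
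\rho^+=\Big(z-\ell(z)\theta,\ \ (\theta^\top F_rz)_r,\ \ \ell(z)M'\theta'-Mz\Big).$$
It is linear in the state and affine in the parameter $(\theta,\theta')$. Let the $A^j$ be its matrices at the vertices of a centered rational box containing all pairs of solutions. Dilating the polytope amounts to dilating this box.

Suppose that the noise-free output vanishes and $z_0\ne0$, for arbitrary real parameters. The equation $\rho_1=0$ gives $\ell(z_0)\ne0$ and shows that $\theta_0=z_0/\ell(z_0)$ is a solution. It also gives $M'\theta_0'=M\theta_0$, so $\ell(z_1)=\ell(z_0)$. By induction, the vectors $z_k/\ell(z_0)$ form a run for as long as $\rho_{k+1}=0$. Conversely, a run $(\theta_k)$ gives the zero-output trajectory $(\theta_k,0)$ under the parameters $(\theta_k,\theta_{k+1})$.

If an infinite run exists, this trajectory does not tend to zero. The argument for (a)⇒(b) in A.2 shows that level $1$ is infeasible, so the margin is at most $1$.

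If no infinite run exists, compactness bounds the length of all runs. The system is then observable over a fixed window for every parameter sequence. On any compact parameter box, the least singular value of the observability matrix is bounded away from zero. Least squares over the window, followed by prediction to the current time, is therefore a bounded estimator. Hence the margin is infinite. ∎
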